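# A SHORT CONVERGENCE PROOF FOR AN INEXACT PROJECTION METHOD FOR PSEUDOMONOTONE$_*$ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Santos and Scheimberg proved that their inexact projection method converges to a solution of a solvable variational inequality in $\mathbb{R}^n$, provided that the search directions are bounded and the operator is pseudomonotone$_*$, is bounded on bounded feasible sets and has a closed graph. We give a shorter, self-contained proof under the same hypotheses, based on one nonincreasing quantity. It needs no estimate of the distance between consecutive iterates and no convergence lemma for perturbed sequences. The same quantity shows that the directions need not be bounded when the feasible set has an interior point.

**KEYWORDS.** variational inequalities, pseudomonotone$_*$ operator, inexact projections, Fejér monotonicity.

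## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb{R}^n$ and a point-to-set operator $T\colon\mathbb{R}^n\to\mathcal{P}(\mathbb{R}^n)$, the *Variational Inequality Problem* reads

$$VIP(T,C)\begin{cases}\text{Find } z\in C \text{ for which some } v\in T(z) \text{ satisfies}\\ \langle v,y-z\rangle\ge 0\quad\forall\, y\in C.\end{cases}\tag{1}$$

In their paper *An inexact projection method for solving variational inequalities*, cited here as [SS], Santos and Scheimberg introduced the algorithm PMVI for this problem. Their main result, Theorem 2 of [SS], is restated below as Theorem 1. Its original proof passes through five auxiliary statements. In particular, it bounds $\|x^{k+1}-x^k\|$ by solving a quadratic inequality, and it quotes a lemma on perturbed monotone sequences to show that the distance from $x^k$ to each solution converges.

The closest analyses that we know concern related algorithms. Santos and Scheimberg (2011) and Yen and Muu (2019) treat equilibrium problems, and Aguiar et al (2020) treat convex minimization with inexact projections. They also estimate the length of a step and rely on convergence properties of quasi-Fejér sequences.

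Our proof dispenses with both. We compare $x^k$ and $x^{k+1}$ with the unprojected point instead of with each other, and we add all future errors to the squared distance from a solution. The resulting quantity is nonincreasing. This fact bounds the iterates, and it also turns convergence of a subsequence into convergence of the whole sequence.

The individual devices are classical. Expanding around the unprojected point, and finishing by measuring distances from a cluster point, come from the theory of subgradient methods; see Correa and Lemaréchal (1993), Alber et al (1998) and Aguiar et al (2020). Absorbing summable errors into a monotone quantity is the idea behind lemmas such as that of Robbins and Siegmund (1971). Our contribution is to combine these devices so that both kinds of error in PMVI are handled in a single line.

Section 2 proves the one property of $T$ that we need. Section 3 recalls the algorithm and proves the theorem. Section 4, which that proof does not use, considers unbounded directions. Section 5 compares the two proofs.

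## 2 Preliminaries

As in [SS], two conditions are in force throughout: $T$ is bounded on bounded subsets of $C$, and the graph of $T$ is closed. We write $S(T,C)$ for the set of solutions of (1).

**Definition 1** *The operator $T$ is pseudomonotone$_*$ on $C$ if both implications below hold whenever $x,y\in C$, $u\in T(x)$ and $v\in T(y)$:*

$$\langle u,y-x\rangle\ge0\ \Rightarrow\ \langle v,y-x\rangle\ge0,\tag{2}$$

$$\langle u,y-x\rangle=\langle v,y-x\rangle=0\ \Rightarrow\ v\in T(x),\ u\in T(y).\tag{3}$$

The next statement is the known cutting plane property of these operators; see Hadjisavvas and Schaible (2009) and Proposition 1 of [SS]. In the monotone case the idea goes back to Bruck (1975).

**Proposition 1** *Let $T$ be pseudomonotone$_*$ on $C$, and let $z\in S(T,C)$, $x\in C$ and $u\in T(x)$. Then $\langle u,x-z\rangle\ge0$, with equality only if $x\in S(T,C)$.*

**Proof:**
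By (1), there is $v\in T(z)$ such that $z$ minimizes $\langle v,\cdot\rangle$ over $C$. Thus $\langle v,x-z\rangle\ge0$, and (2) gives $\langle u,x-z\rangle\ge0$.

If equality holds, then (2) also gives $\langle v,z-x\rangle\ge0$, so $\langle v,z-x\rangle=0$. Hence $x$ minimizes $\langle v,\cdot\rangle$ over $C$ as well, and $v\in T(x)$ by (3). This means that $x\in S(T,C)$. □

## 3 The projection method and its convergence

The parameters are those of [SS]: numbers $\rho_k>\underline{\rho}>0$, $\beta_k>0$ and $\xi_k,\epsilon_k\ge0$ with

$$\sum\frac{\beta_k}{\rho_k}=+\infty,\qquad\sum\beta_k^2<+\infty,\qquad\sum\xi_k<+\infty,\qquad\sum\frac{\beta_k\epsilon_k}{\rho_k}<+\infty.\tag{4}$$

### 3.1 Algorithm PMVI

Starting from any $x^0\in C$, repeat the following for $k=0,1,2,\dots$

**step 1:** Select $u^k\in T(x^k)$.

**step 2:** Select a direction $w^k\in\mathbb{R}^n$ satisfying

$$\langle w^k+u^k,y-x^k\rangle\ge-\epsilon_k\quad\forall\,y\in C,\tag{5}$$

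and take the step size

$$\alpha_k=\frac{\beta_k}{\max\{\rho_k,\|w^k\|\}}.\tag{6}$$

**step 3:** Select $x^{k+1}\in C$ satisfying

$$\langle x^{k+1}-x^k-\alpha_kw^k,y-x^{k+1}\rangle\ge-\xi_k\quad\forall\,y\in C.\tag{7}$$

### 3.2 Convergence analysis

Let $\{x^k\}$, $\{u^k\}$ and $\{w^k\}$ be generated by PMVI. The assumptions of [SS] are:

**A1.** $S(T,C)\neq\emptyset$.

**A2.** $T$ is pseudomonotone$_*$ on $C$.

For $z\in C$, define

$$V_k(z)=\|x^k-z\|^2+\sum_{j\ge k}\left(\beta_j^2+2\xi_j+2\alpha_j\epsilon_j\right).\tag{8}$$

Since $\alpha_j\le\beta_j/\rho_j$, it follows from (4) that the sum in (8) is finite and tends to $0$ as $k\to+\infty$.

**Proposition 2** *For every $z\in C$ and every $k$,*

$$V_{k+1}(z)-V_k(z)\ \le\ 2\alpha_k\left(\langle w^k,x^k-z\rangle-\epsilon_k\right)\ \le\ -2\alpha_k\langle u^k,x^k-z\rangle.\tag{9}$$

**Proof:**
Put $p=x^k+\alpha_kw^k$. We have $\langle p-x^{k+1},x^{k+1}-z\rangle\ge-\xi_k$ by (7), and $\|\alpha_kw^k\|\le\beta_k$ by (6). Expanding the squared norm of $p-z=(p-x^{k+1})+(x^{k+1}-z)=(x^k-z)+\alpha_kw^k$ in both ways gives

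$$\|x^{k+1}-z\|^2-2\xi_k\ \le\ \|p-z\|^2\ \le\ \|x^k-z\|^2+2\alpha_k\langle w^k,x^k-z\rangle+\beta_k^2.$$

By (8), this is the first inequality in (9). The second is (5) with $y=z$. □

**Theorem 1 (Santos and Scheimberg)** *If A1 and A2 hold and $\{w^k\}$ is bounded, then $\{x^k\}$ converges to a point of $S(T,C)$.*

**Proof:**
By (6),

$$\beta_k/\rho_k\le\alpha_k\left(1+\|w^k\|/\underline{\rho}\right),\tag{10}$$

so (4) and the boundedness of $\{w^k\}$ give $\sum\alpha_k=+\infty$.

By Propositions 1 and 2, $\{V_k(z)\}$ is nonincreasing for every $z\in S(T,C)$. Fix one such $z$. Then $\|x^k-z\|^2\le V_0(z)$, so $\{x^k\}$ is bounded, and hence so is $\{u^k\}$.

The nonnegative numbers $\langle u^k,x^k-z\rangle$ have lower limit $0$. Otherwise (9) and $\sum\alpha_k=+\infty$ would force $V_k(z)\to-\infty$, although $V_k(z)\ge0$. Thus $\{(x^k,u^k)\}$ has a cluster point $(\bar x,\bar u)$ with $\langle\bar u,\bar x-z\rangle=0$. Since $C$ and the graph of $T$ are closed, $\bar x\in C$ and $\bar u\in T(\bar x)$. Proposition 1 now gives $\bar x\in S(T,C)$.

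Consequently $\{V_k(\bar x)\}$ is nonincreasing too, and by (8) it tends to $0$ along a subsequence. Therefore $\|x^k-\bar x\|^2\le V_k(\bar x)\to0$. □

**Remark 1** *The bound on $\{w^k\}$ served only to obtain $\sum\alpha_k=+\infty$. The boundedness of $\{x^k\}$ and $\{u^k\}$ was derived without either property.*

## 4 Unbounded directions

Condition (5) allows $-w^k$ to differ from $u^k$ by an arbitrarily long normal vector of $C$ at $x^k$, as in the conditional subgradient methods of Larsson et al (2003). Inequality (9) also covers this situation.

Let $L$ be the subspace spanned by $C-C$, and let $P$ be the orthogonal projection onto $L$. The proof of (ii) below adapts the classical use of an interior ball for Fejér monotone sequences; see Bauschke and Combettes (2011, Chapter 5).

**Theorem 2** *Let A1 and A2 hold, with no bound assumed on $\{w^k\}$. Then:*

*(i) $\{x^k\}$ converges;*

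*(ii) its limit lies in $S(T,C)$ if $\{w^k-Pw^k\}$ is bounded. In particular, this holds whenever $C$ has an interior point.*

**Proof:**
By Remark 1, $\{x^k\}$ and $\{u^k\}$ are bounded, and both assertions hold if $\sum\alpha_k=+\infty$. So assume that $\sum\alpha_k<+\infty$.

(i) Let $\bar x\in C$ be a cluster point of $\{x^k\}$, and let $M=\sup_k|\langle u^k,x^k-\bar x\rangle|<+\infty$. By (9), the sequence $V_k(\bar x)+2M\sum_{j\ge k}\alpha_j$ is nonincreasing. It tends to $0$ along a subsequence and dominates $\|x^k-\bar x\|^2$, so $x^k\to\bar x$.

(ii) Take $c$ in the relative interior of $C$, and $r>0$ such that $c+d\in C$ whenever $d\in L$ and $\|d\|\le r$. Put $y^k=c-rPw^k/\|Pw^k\|$, or $y^k=c$ if $Pw^k=0$. Then $y^k\in C$, and (5) gives

$$\langle w^k,x^k-c\rangle+r\|Pw^k\|-\epsilon_k=\langle w^k,x^k-y^k\rangle-\epsilon_k\le\langle u^k,y^k-x^k\rangle\le M'$$

for some constant $M'\ge0$. The first inequality in (9) therefore yields

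$$V_{k+1}(c)-V_k(c)\le2\alpha_k\left(M'-r\|Pw^k\|\right).$$

Summing and using $V_k(c)\ge0$, we find $\sum\alpha_k\|Pw^k\|<+\infty$. If $\{w^k-Pw^k\}$ is bounded, it follows that $\sum\alpha_k\|w^k\|<+\infty$. Then (10) gives $\sum\beta_k/\rho_k<+\infty$, contrary to (4). So the case $\sum\alpha_k<+\infty$ cannot occur under the hypothesis of (ii).

Finally, if $C$ has an interior point, then $L=\mathbb{R}^n$ and $w^k-Pw^k=0$. □

The hypothesis in (ii) cannot simply be deleted.

**Example 1** Let $C=\mathbb{R}\times\{0\}$ and $T(x)=\{x\}$. All the assumptions on $T$ hold, and $S(T,C)=\{0\}$. Take $\rho_k=1$, $\beta_k=1/(k+2)$, $\xi_k=\epsilon_k=0$ and $x^0=(1,0)$. At $x^k=(s_k,0)$ with $0<s_k\le1$, choose

$$w^k=\left(-s_k,\ \sqrt{(k+2)^2-s_k^2}\right).$$

Then $w^k+u^k$ is orthogonal to $C$, so (5) holds. Moreover $\alpha_k=(k+2)^{-2}$, and (7) gives $s_{k+1}=(1-(k+2)^{-2})s_k$. By induction $s_k=(k+2)/(2k+2)$. Hence $x^k\to(1/2,0)$, which is not a solution.

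## 5 Final remarks

Theorem 1 has exactly the hypotheses and the conclusion of the main theorem of [SS]. Its proof uses only Propositions 1 and 2 and the Bolzano–Weierstrass theorem. It keeps the classical plan of finding one cluster point that is a solution, but needs fewer steps to carry it out, as Table 1 shows.

**Table 1: The steps of [SS] and their counterparts**

| In [SS] | Here |
|---|---|
| Proposition 1: cutting plane property | Kept and proved (Proposition 1) |
| Lemma 1: perturbed monotone sequences, quoted without proof | Not needed, since $V_k$ is monotone at solutions |
| Lemma 2: bound on the step through a quadratic inequality | Not needed |
| Proposition 2: chain of eight relations, with a square root in the error | One squared norm expanded in two ways |
| Theorem 1: summability of that error, convergence of distances, boundedness | Only boundedness is needed, and it follows from $V_k\le V_0$ |
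| Theorem 2: summation of the series $\sum\alpha_k\langle u^k,x^k-x^*\rangle$ | Replaced by the observation that $V_k\ge0$ |

## References

**Aguiar, A. A., Ferreira, O. P. and Prudente, L. F.** (2020), Subgradient method with feasible inexact projections for constrained convex optimization problems, arXiv:2006.08770.

**Alber, Ya. I., Iusem, A. N. and Solodov, M. V.** (1998), On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming*, 81, 23-35.

**Bauschke, H. H. and Combettes, P. L.** (2011), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York.

**Bruck, R. E.** (1975), An iterative solution of a variational inequality for certain monotone operators in Hilbert space, *Bulletin of the American Mathematical Society*, 81, 890-892.

**Correa, R. and Lemaréchal, C.** (1993), Convergence of some algorithms for convex minimization, *Mathematical Programming*, 62, 261-275.

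**Hadjisavvas, N. and Schaible, S.** (2009), Pseudomonotone$_*$ maps and the cutting plane property, *Journal of Global Optimization*, 43, 565-575.

**Larsson, T., Patriksson, M. and Strömberg, A.-B.** (2003), On the convergence of conditional ε-subgradient methods for convex programs and convex-concave saddle-point problems, *European Journal of Operational Research*, 151, 461-473.

**Robbins, H. and Siegmund, D.** (1971), A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, New York, 233-257.

**Santos, P. S. M. and Scheimberg, S.** [SS], An inexact projection method for solving variational inequalities.

**Santos, P. and Scheimberg, S.** (2011), An inexact subgradient algorithm for equilibrium problems, *Computational and Applied Mathematics*, 30, 91-107.

**Yen, L. H. and Muu, L. D.** (2019), A subgradient method for equilibrium problems involving quasiconvex bifunctions, arXiv:1911.00181.
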